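# SNAP-VFL: Exact Feature Selection at the Parametric Rate for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SNAP-VFL, a feature selection method for neural networks whose input features are divided among several parties. The existing guarantee in this setting, stated for LESS-VFL, places the learned model within $O((\log N/N)^{1/(4(\nu-1))})$ of the optimal models that ignore all spurious features. Here $N$ is the sample size and $\nu\ge2$ is a Łojasiewicz exponent that can be arbitrarily large. Under the same statistical assumptions, we obtain the optimal rate $O(N^{-1/2})$ for every analytic architecture and every generating model. After pre-training, one forward and backward pass on a single sample identifies the significant features exactly. A projection step then removes the dependence on $\nu$. This step shows the party weights to the server, unless the server model is linear. The results extend to ReLU networks, at the price of a factor $\sqrt{\log N}$ or one refit. We also give an example in which LESS-VFL keeps a spurious feature however large $N$ is.

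## 1 Introduction

In Vertical Federated Learning (VFL), several organizations hold different attributes of the same individuals and train a predictor without pooling their records. A bank and a retailer, for instance, may want to predict default for their common customers. Each party compresses its features into an *embedding* with a local network, and a server turns the embeddings into a prediction.

Some of the recorded features are usually irrelevant, and a party that knows which ones can stop collecting them. Two things make this hard. First, no party can judge its features alone, since their effect passes through the server. Second, neural networks are singular models: a network can predict almost perfectly while its weights are comparatively far from those of every optimal network. Existing analyses pay for this with an exponent that deteriorates as the network grows. This leads to our question: *Can the parties find exactly the significant features, and approach an optimal sparse model at the rate $N^{-1/2}$, with almost no communication after pre-training?*

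**Related Work.** The closest work is LESS-VFL (Castiglia et al., 2023). Its analysis builds on Dinh & Ho (2020), who give the same rate for centralized group lasso. Dinh & Ho also show that an adaptive second step selects features consistently, under a tuning condition that involves $\nu$. Both papers leave non-analytic networks open. Centralized selection guarantees exist for two-layer ReLU networks (Li et al., 2023). Du et al. (2025) treat deep networks, using the score function of the inputs and a non-singular expected Hessian. Selecting features by the size of partial derivatives is an established idea (Rosasco et al., 2013; Ding et al., 2024; Wu & Li, 2024), and we use it too.

Our projection step has two antecedents. Heinrich & Kahn (2015) estimate every finite mixture at the pointwise rate $N^{-1/2}$ by choosing the smallest order compatible with the data. Tran et al. (2026) obtain near-parametric rates for a class of mixtures of experts by merging components. In numerical algebra, Kahan (1972) and Zeng (2020) stabilize ill-posed problems by projecting onto a nearby manifold of degenerate instances. These methods use a description of the degeneracies of the problem at hand. For general analytic models, the results we know of give Hölder bounds with an unspecified exponent (Dinh & Ho, 2020; Cârstea, 2026).

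**Table 1.** Guarantees for deep networks. The last column bounds the distance to the optimal sparse models, for analytic networks.

| Method | VFL | Covers ReLU | Exact selection | Parameter error |
|---|---|---|---|---|
| Group lasso (Dinh & Ho, 2020) | ✗ | ✗ | with adaptive step | $(\log N/N)^{1/(4(\nu-1))}$ |
| Du et al. (2025) | ✗ | ✓ | ✓ | – |
| LESS-VFL (as stated; see Section 5) | ✓ | ✗ | ✗ | $(\log N/N)^{1/(4(\nu-1))}$ |
| SNAP-VFL, Stages 1–2 | ✓ | ✓ | ✓ | $N^{-1/\nu}$ |
| SNAP-VFL, Stages 1–3 | ✓ | ✓ | ✓ | $N^{-1/2}$ |

**Contributions.** We show that every architecture has a finite chain of parameter sets with the following property. On the last set that contains an optimal model, parameter error is bounded *linearly* by prediction error. No identifiability, minimality or Hessian condition is needed, and the network need not be differentiable. Specifically:

- We give a three-stage method, SeNsitivity thresholding And Projection for VFL, in Section 3.
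- We prove exact feature selection, recovery of a smallest set of embedding components, the rate $N^{-1/2}$, and a matching lower bound in Section 4.
- We show that $\nu$ can grow with the width, and that LESS-VFL can fail, in Section 5.

## 2 Problem Formulation and Background

There are $M$ parties and a server. A sample is $x=(x_1,\dots,x_M)\in\mathbb R^d$, where party $m$ holds the block $x_m$. We write $x^j$ for the $j$-th feature. The server holds the label $y$. Party $m$ computes $h_m(\theta_m;x_m)\in\mathbb R^{q_m}$, and $q=\sum_m q_m$. The prediction is
$$f_\Theta(x)=f(\Theta;x)=h_s\big(\theta_s;h_1(\theta_1;x_1),\dots,h_M(\theta_M;x_M)\big),$$
with $\Theta=(\theta_s,\theta_1,\dots,\theta_M)\in\mathcal T=[-A,A]^p$.

Each network reads its input only through an affine first layer, and it ends with an affine layer. The entries of these layers are free coordinates of $\Theta$. Thus every feature, and every embedding component, has its own *column* of first-layer weights.

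Labels come from a generating model $f^\diamond=f_{\Theta^\diamond}$ with $\Theta^\diamond\in\mathcal T$. Let $R$ be the expected squared error and $R_N$ its average over $N$ training samples. Let $P$ be the law of $x$, and let $\mu$ be the uniform distribution on $\mathcal B=[-1,1]^d$. We write $\|\cdot\|_P$ and $\|\cdot\|$ for the norms of $L^2(P)$ and $L^2(\mu)$. Euclidean norm and distance are $|\cdot|$ and $\operatorname{dist}$. Finally, $g_\Theta=f_\Theta-f^\diamond$.

**Definition 2.1.** Feature $j$ is *significant* for $\Theta$ if $f_\Theta$, as a function on $\mathcal B$, depends on $x^j$. Embedding component $k$ is *significant* for $\Theta$ if $h_s(\theta_s;e)$ depends on $e^k$.

For analytic networks, the identity theorem shows that this agrees with the definition of Castiglia et al. Let $S^\diamond$ be the set of significant features of $\Theta^\diamond$. For $S\subseteq[d]$ and $K\subseteq[q]$, let $\mathcal T_{S,K}\subseteq\mathcal T$ consist of the parameters whose feature columns vanish outside $S$ and whose embedding columns vanish outside $K$. Put
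$$\mathcal T^*=\{\Theta\in\mathcal T:R(\Theta)=R(\Theta^\diamond)\},\qquad \mathcal T^*_\phi=\mathcal T^*\cap\mathcal T_{S^\diamond,[q]},$$
$$q^\diamond=\min\{|K|:\mathcal T^*\cap\mathcal T_{S^\diamond,K}\ne\emptyset\}.$$
The goal is to find $S^\diamond$ and a model close to $\mathcal T^*_\phi$.

Earlier analyses rest on the Łojasiewicz inequality
$$c\operatorname{dist}(\Theta,\mathcal T^*)^\nu\le R(\Theta)-R(\Theta^\diamond)\qquad(\Theta\in\mathcal T).\tag{1}$$
The right side is $O(\operatorname{dist}(\Theta,\mathcal T^*)^2)$, so $\nu\ge2$.

LESS-VFL starts from a minimizer $\hat\Theta$ of $R_N$. With the embeddings frozen, the server minimizes $R_N+\lambda G(\theta_s)$, where $G$ is the sum of the norms of the first-layer columns. It reports the surviving components $K_m$ to party $m$, which then minimizes
$$\frac1N\sum_{i=1}^N\sum_{k\in K_m}\big(h_m(\theta_m;x_m^{(i)})^k-h_m(\hat\theta_m;x_m^{(i)})^k\big)^2+\lambda G(\theta_m).\tag{2}$$
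Theorem 4.3 of Castiglia et al. (2023) takes $\lambda\sim N^{-1/4}$ and supposes that the server finds the significant components. It states that the output then lies within
$$O\Big(\sqrt M\,(\log N/N)^{1/(4(\nu-1))}\Big)\tag{3}$$
of $\mathcal T^*_\phi$. In its proof, $\nu$ is a Łojasiewicz exponent.

**Why not match embeddings?** A significant embedding component can depend on a spurious feature whose effect the server cancels. A party that reproduces this component must keep the feature. Proposition 5.1 makes this precise. We therefore test the effect of each feature on the final prediction.

## 3 Algorithm

The method uses a tolerance $\tau$ and $n$ held-out *probe* samples $z^{(1)},\dots,z^{(n)}$, whose labels are not needed.

**Stage 1 – Pre-training.** As in LESS-VFL, compute $\hat\Theta\in\arg\min_{\mathcal T}R_N$.

**Stage 2 – Feature Selection.** The parties send their embeddings of the probes. For each probe, the server returns to party $m$ the gradient $\nabla_{e_m}h_s$ of the prediction with respect to that party's embedding. The party back-propagates it to each of its features $j$, obtaining
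$$D_j^{(i)}=\big\langle\nabla_{e_m}h_s,\ \partial h_m/\partial x^j\big\rangle\quad\text{at }(\hat\Theta,z^{(i)}).$$
At kinks, any Clarke generalized derivative may be used. The selected set is
$$\hat S=\{j:\max_{i\le n}|D_j^{(i)}|>\tau\}.$$
Setting the other feature columns of $\hat\Theta$ to zero gives the pruned model $\check\Theta$. One may stop here.

**Stage 3 – Projection.** This stage uses sets that depend only on the architecture.

**Definition 3.1.** Let $Z\subseteq\mathcal T$ be compact. Suppose $Z$ is a $C^1$ submanifold of $\mathbb R^p$, without boundary, near $\Theta\in Z$. Let $\Omega(\Theta)$ be the set of $x\in(-1,1)^d$ such that the restriction of $f$ to $Z\times(-1,1)^d$ is $C^1$ near $(\Theta,x)$. Let
$$r(\Theta)=\dim\operatorname{span}\{\nabla_Z f(\Theta;x):x\in\Omega(\Theta)\},$$
where $\nabla_Z$ is the parameter gradient along $Z$. A point of $Z$ is *regular* if it has an open neighborhood in $Z$ that is a $C^1$ submanifold, on which $r$ is constant and every $\Omega(\Theta)$ is dense in $\mathcal B$. The remaining points form $\operatorname{Sing}(Z)$.

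The rank $r$ is a version, relative to $Z$, of the functional dimension of Grigsby et al. (2022). Define
$$Z_0(S,K)=\mathcal T_{S,K},\qquad Z_{l+1}(S,K)=\operatorname{Sing}(Z_l(S,K)).$$
We will see that $Z_{p+1}(S,K)=\emptyset$. Call a set *admissible* if it contains some $\Theta$ with $\|f_\Theta-f_{\hat\Theta}\|\le\tau$. This condition involves no data.

The parties send $\hat\theta_m$ and their part of $\hat S$ to the server, which proceeds as follows.

1. Choose $\hat K$ of least cardinality such that $\mathcal T_{\hat S,\hat K}$ is admissible. If there is none, return $\check\Theta$.
2. Let $\hat Z$ be the last admissible set in the chain $Z_0(\hat S,\hat K)\supseteq Z_1(\hat S,\hat K)\supseteq\cdots$.
3. Return $\bar\Theta\in\arg\min_{\Theta\in\hat Z}\|f_\Theta-f_{\hat\Theta}\|$, sending each party its block.

Optionally, the model can then be refitted: $\Theta^+\in\arg\min_{\hat Z}R_N$.

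The scalar family $f_\theta(x)=\theta^3x$, $|\theta|\le1$, illustrates the idea. Here $Z_1=\{-1,0,1\}$. If $\theta^\diamond=0$, least squares has error of order $N^{-1/6}$, whereas projection onto $Z_1$ returns $0$. If $\theta^\diamond\notin Z_1$, then $Z_1$ is eventually inadmissible, and least squares already has error of order $N^{-1/2}$.

**Algorithm Cost.** After pre-training, LESS-VFL transmits $Nq$ numbers. Stage 2 transmits $2nq$, with $n=1$ for analytic networks and $n=\lceil\log N\rceil$ for ReLU networks. Stage 3 transmits at most $2p$ numbers and the set $\hat S$. The refit is a second training run, and analytic networks do not need it.

**Privacy.** Stage 2 exchanges only embeddings and gradients with respect to embeddings, as ordinary VFL training does. Stage 3 exchanges no samples, but it reveals the party weights to the server, which LESS-VFL does not. Corollary 4.4 avoids this when the server is linear, as it is in the experiments of Castiglia et al.

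**Theory vs. Practice.** Like (3), our main theorem concerns exact minimizers. However, Theorems 4.7 and 4.10 depend on pre-training only through its prediction error, so they also cover approximate minimizers. Stage 2 is computationally trivial. Stage 3 is a statistical construction, and we do not claim that it can be computed efficiently.

## 4 Theoretical Analysis

**Assumption 4.1.** Training samples and probes are i.i.d. The law $P$ has a positive continuous density on a bounded open domain $\mathcal X$. Labels satisfy $y=f^\diamond(x)+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$.

**Assumption 4.2.** Regard each layer as a function of its parameters and inputs. One of the following holds.

- **(A)** All layers are real analytic.
- **(B)** All layers are locally Lipschitz, with subanalytic graphs over compact boxes. Moreover, $\mathcal X=(-1,1)^d$ and the density is bounded above and away from zero.

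Case (A) is the setting of Castiglia et al. Boundedness of $\mathcal T$ and $\mathcal X$ enters their analysis through the lemmas of Dinh & Ho that it uses. Case (B) permits ReLU, leaky ReLU, ELU and max-pooling, mixed freely with analytic layers. In both cases (1) holds for some $\nu$, which we fix (see Appendix B.1).

Ties may be broken by any measurable rules, provided that Stage 1 does not look at the probes.

### 4.1 Main Result

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Take $\tau=N^{-1/4}$ and*
$$(n,\varepsilon_N)=\big(1,\ N^{-1/2}\big)\ \text{in case (A)},\qquad (n,\varepsilon_N)=\big(\lceil\log N\rceil,\ \sqrt{\log N/N}\big)\ \text{in case (B)}.$$
*For every $\Theta^\diamond\in\mathcal T$ and $\delta>0$, there are $C$ and $N_0$ such that the following hold with probability at least $1-\delta$ whenever $N\ge N_0$.*

*(i) $\hat S=S^\diamond$. The non-zero feature columns of $\check\Theta$ are exactly those in $S^\diamond$, and $\operatorname{dist}(\check\Theta,\mathcal T^*_\phi)\le C\varepsilon_N^{2/\nu}$.*

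*(ii) The output of Stage 3 satisfies*
$$\operatorname{dist}(\bar\Theta,\mathcal T^*_\phi)\le C\varepsilon_N,\qquad R(\bar\Theta)-R(\Theta^\diamond)\le C\varepsilon_N^2.$$
*Its significant features are $S^\diamond$, its significant embedding components are $\hat K$, and $|\hat K|=q^\diamond$. All its other columns are exactly zero.*

*(iii) In both cases, the refitted model satisfies $\operatorname{dist}(\Theta^+,\mathcal T^*_\phi)\le CN^{-1/2}$.*

In case (A), part (i) already has at least twice the exponent of (3), since $1/\nu\ge1/(2(\nu-1))$. It shares no weights and does not presuppose that the server has succeeded. Part (ii) eliminates $\nu$. The tuning does not depend on $\nu$, $\sigma$ or $P$.

As in (3), the constants depend on the architecture, the data distribution and $\Theta^\diamond$. The bounds are therefore pointwise in the sense of Heinrich & Kahn (2015). We claim no uniformity in $\Theta^\diamond$ or $M$.

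**Corollary 4.4.** *Suppose $h_s=b+\sum_m w_m^\top e_m$, and allow any $b\in\mathbb R$ in the output and in the definition of $\mathcal T^*_\phi$. Then the distance bound in Theorem 4.3(ii) can be attained with each party running Stage 3 locally and sending only $q_m+1$ numbers, which update the server's own parameters.*

The exponent $1/2$ cannot be increased, even by pooling all the data.

**Proposition 4.5.** *Fix all coordinates of $\Theta^\diamond$ except the server's output bias $b$. For any estimators $\Theta_N\in\mathcal T$, the set of $b\in[-A,A]$ for which $\sqrt N\operatorname{dist}(\Theta_N,\mathcal T^*)\to0$ in probability is Lebesgue null.*

### 4.2 Proof Sketch

The argument has four steps. Every proof omitted here is given in the appendix.

- (a) Pre-training has prediction error $O_P(\varepsilon_N)$.
- (b) Small prediction error forces small errors in the input derivatives, so Stage 2 is exact.
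- (c) The chains are finite, and a linear error bound holds on the last set that meets $\mathcal T^*$.
- (d) Stage 3 finds that set.

For (a), let $\mathcal E_N=\{\Theta\in\mathcal T:R_N(\Theta)\le R_N(\Theta^\diamond)\}$. This set contains $\hat\Theta$.

**Lemma 4.6.** $\sup_{\Theta\in\mathcal E_N}\big(\|g_\Theta\|_P+\|g_\Theta\|\big)=O_P(\varepsilon_N)$.

Bounds of this kind are known; for analytic models, see Watanabe (2009). We include a short direct proof. The next result is step (b).

**Theorem 4.7.** *Let $\hat\Theta\in\mathcal T$ be any estimator, independent of the probes, with $\|g_{\hat\Theta}\|_P=O_P(\eta_N)$. Suppose $\tau\to0$ and $n^{3/2}\eta_N/\tau\to0$. In case (B), suppose also $n\to\infty$. Then $\Pr(\hat S=S^\diamond)\to1$.*

Step (c) is the core of the proof. Let $\mathcal Z$ be the family of all non-empty sets $Z_l(S,K)$.

**Lemma 4.8.** *Every $Z_l(S,K)$ is compact and subanalytic, and $Z_{p+1}(S,K)=\emptyset$. In particular, $\mathcal Z$ is finite.*

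**Lemma 4.9.** *Suppose $Z\in\mathcal Z$ meets $\mathcal T^*$ and $\operatorname{Sing}(Z)$ does not. Then there is $C$ such that*
$$\operatorname{dist}(\Theta,Z\cap\mathcal T^*)\le C\|g_\Theta\|\qquad\text{for all }\Theta\in Z.$$

Step (d) is deterministic.

**Theorem 4.10.** *There are $\tau_0,C>0$ with the following property. If $\hat S=S^\diamond$ and $\|g_{\hat\Theta}\|\le\tau<\tau_0$, then $\hat Z$ satisfies the hypothesis of Lemma 4.9, and*
$$\operatorname{dist}(\bar\Theta,\mathcal T^*_\phi)\le C\|g_{\hat\Theta}\|.$$
*Moreover, $|\hat K|=q^\diamond$, and the significant features and components of $\bar\Theta$ are $S^\diamond$ and $\hat K$.*

*Proof.* If $Z\in\mathcal Z$ misses $\mathcal T^*$, then $\min_Z\|g_\Theta\|>0$ by compactness. Let $2\tau_0>0$ be a lower bound for these finitely many minima. By the triangle inequality, a member of $\mathcal Z$ is then admissible if and only if it meets $\mathcal T^*$.

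Since $\mathcal T^*_\phi\neq\emptyset$ (Appendix A), the set $\hat K$ exists and has size $q^\diamond$. Also, $\hat Z$ meets $\mathcal T^*$, while $\operatorname{Sing}(\hat Z)$ does not. Comparing $\bar\Theta$ with a point of $\hat Z\cap\mathcal T^*$ gives $\|f_{\bar\Theta}-f_{\hat\Theta}\|\le\|g_{\hat\Theta}\|$. Hence $\|g_{\bar\Theta}\|\le2\|g_{\hat\Theta}\|$. The distance bound follows from Lemma 4.9, because $\hat Z\cap\mathcal T^*\subseteq\mathcal T^*_\phi$.

Columns outside $S^\diamond$ and $\hat K$ vanish by construction. Suppose some $j\in S^\diamond$ or $k\in\hat K$ were not significant for $\bar\Theta$. Zeroing its column would leave $f_{\bar\Theta}$ unchanged on $\mathcal B$. Then $\mathcal T_{S^\diamond\setminus\{j\},\hat K}$ or $\mathcal T_{S^\diamond,\hat K\setminus\{k\}}$ would be admissible, and so would meet $\mathcal T^*$. This contradicts the definition of $S^\diamond$ or of $q^\diamond$. ∎

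## 5 Examples

**Large exponents.** Take $d=M=1$, $A\ge1$, $f^\diamond=0$, an affine server, and the party network $c+\sum_{i=1}^H a_i e^{w_ix+b_i}$. Let $\Theta_t$ have server weights $1$, server biases $0$, and
$$c=(-1/2)^H,\qquad a_i=2^{-H}(-1)^{H-i}\tbinom Hi,\qquad w_i=it,\qquad b_i=0.$$
Then $f_{\Theta_t}=2^{-H}(e^{tx}-1)^H$, so the excess risk is $O(t^{2H})$ as $t\downarrow0$.

For small $t$, every parameter within $t/3$ of $\Theta_t$ has distinct non-zero slopes $w_i$, non-zero $a_i$, and non-zero server weights. By linear independence of exponentials, it lies outside $\mathcal T^*$. Therefore $\nu\ge2H$. With ten hidden units, the exponent in (3) is at most $1/76$, while Theorem 4.3 gives $1/2$.

**Cancellation at the server.** The proof of (3) uses Proposition 4.4 of Castiglia et al. (2023), which asserts that significant components do not depend on non-significant features. This property can fail, and (3) can fail with it.

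**Proposition 5.1.** *There is an instance of case (A), with a choice of exact pre-training minimizer, for which the following holds with probability tending to one. LESS-VFL with $\lambda\to0$ finds the significant embedding components, but its output is at distance at least $1/3$ from $\mathcal T^*_\phi$.*

*Proof.* Let $M=1$, $A=2$, $x$ be uniform on $(-1,1)^2$, and $y=x^1+\epsilon$. Use identity activations. The party computes $Q(Wx+a)+a'$ with $2\times2$ matrices $Q,W$. The server computes $v(w^\top e+b')+b$.

Every model is affine in $x$, so any parameter realizing the ordinary least squares fit $\hat\beta^\top x+\hat\beta_0$ minimizes $R_N$. Choose
$$\hat W=J=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \hat Q=I,\qquad \hat w=J^{-1}\hat\beta,\qquad \hat v=1,\qquad \hat b=\hat\beta_0,$$
with the other biases zero. This parameter converges in probability to a point of $\mathcal T^*$ that lies in the interior of $\mathcal T$ and has $w=(\frac12,\frac12)$. So both components are eventually significant for the optimal model nearest to $\hat\Theta$.

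The server's objective at $\hat\theta_s$ tends to $\sigma^2$. A server that drops a component predicts an affine function of $x^1+x^2$ or of $x^1-x^2$, and has risk at least $\sigma^2+1/6$. By the uniform law of large numbers, the server keeps both components.

The objective (2) equals $O(\lambda)$ at $\hat\theta_1$, so its minimum tends to zero. The sample covariance of $x$ tends to $I/3$. Hence every minimizer satisfies $QW\to J$. Since $\|Q\|_{\rm op}\le4$, the second column of $W$ has norm at least $\sqrt2/4-o_P(1)$, and $\sqrt2/4>1/3$. That column vanishes on $\mathcal T^*_\phi$. ∎

## 6 Conclusion

For a fixed analytic or ReLU architecture, the parties can identify the significant features exactly with one short exchange after pre-training. An optimal sparse model can be approached at the rate $N^{-1/2}$, whatever the Łojasiewicz exponent. Two questions remain open: whether the projection can be computed efficiently, and whether it can be done for non-linear servers without revealing party weights.

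## References

Bolte, J. and Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188, 2021.

Cârstea, C. I. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.

Castiglia, T., Zhou, Y., Wang, S., Kadhe, S., Baracaldo, N., and Patterson, S. LESS-VFL: Communication-efficient feature selection for vertical federated learning. In *Proc. Int. Conf. Machine Learn.*, 2023.

Ding, Z., Duan, C., Jiao, Y., and Yang, J. Z. Semi-supervised deep Sobolev regression: Estimation and variable selection by ReQU neural network. arXiv:2401.04535, 2024.

Dinh, V. and Ho, L. S. T. Consistent feature selection for analytic deep neural networks. In *Adv. Neural Inf. Process. Syst.*, 2020.

Du, J., Li, Z., Gu, Z., and Feng, L. A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565, 2025.

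Grigsby, J. E., Lindsey, K., Meyerhoff, R., and Wu, C. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

Heinrich, P. and Kahn, J. Optimal rates for finite mixture estimation. arXiv:1507.04313, 2015.

Kahan, W. Conserving confluence curbs ill-condition. Technical report, Univ. of California, Berkeley, 1972.

Li, G., Wang, G., and Ding, J. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267, 2023.

Rosasco, L., Villa, S., Mosci, S., Santoro, M., and Verri, A. Nonparametric sparsity and regularization. *J. Mach. Learn. Res.*, 14, 2013.

Roytwarf, N. and Yomdin, Y. Bernstein classes. *Ann. Inst. Fourier*, 47, 1997.

Tran, T., Nguyen, T., Bashar, M. A., Ho, N., Nayak, R., and Drovandi, C. Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997, 2026.

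van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge Univ. Press, 2009.

Wu, D. and Li, X. Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137, 2024.

Zeng, Z. Geometric modeling and regularization of algebraic problems. In *Proc. ISSAC*, 2020.

## A Preliminaries

Constants $c,C>0$ may change from line to line. Fix a closed cube $\mathcal D\supseteq\mathcal X\cup\mathcal B$. In both cases, $f$ is bounded and Lipschitz on $\mathcal T\times\mathcal D$.

We have $R(\Theta)-R(\Theta^\diamond)=\|g_\Theta\|_P^2$. Thus $\Theta\in\mathcal T^*$ if and only if $g_\Theta=0$ on $\mathcal X$. This is equivalent to $g_\Theta=0$ on $\mathcal B$, by the identity theorem in case (A) and by continuity in case (B). The Lipschitz property gives
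$$\|g_\Theta\|_P+\|g_\Theta\|\le C\operatorname{dist}(\Theta,\mathcal T^*).\tag{4}$$

Let $\phi$ set the feature columns outside $S^\diamond$ to zero. Its effect on $f_\Theta$ is the same as setting those features to zero. So $\phi$ maps $\mathcal T^*$ into $\mathcal T^*_\phi$, as observed by Dinh & Ho (2020). In particular, $\mathcal T^*_\phi\ne\emptyset$.

*Definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. The restriction of $f$ to $\mathcal T\times\mathcal B$ is definable in both cases. We use the following standard facts (van den Dries & Miller, 1996; van den Dries, 1998).

- **(O1)** Sets given by first-order formulas in definable sets are definable. This includes the set of points near which a definable set is a $C^1$ submanifold, or a definable function is $C^1$.
- **(O2)** A definable set is a finite disjoint union of cells, each a $C^1$ submanifold definably diffeomorphic to an open box. A definable subset of $\mathbb R^k$ without interior has dimension less than $k$, and is null and nowhere dense. A definable function on an open set is $C^1$ off a relatively closed definable set of smaller dimension.
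- **(O3)** $\dim(\overline E\setminus E)<\dim E$ for non-empty definable $E$.
- **(O4)** If a definable $E\subseteq\mathbb R^k\times\mathbb R^d$ has dimension less than $k+d$, then the points of $\mathbb R^k$ with $d$-dimensional fiber form a definable set of dimension less than $k$.
- **(O5)** In a definable family of continuous functions on $[-1,1]$, the number of intervals of monotonicity is uniformly bounded.
- **(O6)** If $u,v\ge0$ are continuous definable functions on a compact set and have the same zeros, then $u^\alpha\le Cv$ for some $\alpha,C>0$.

We also use a result of Bolte & Pauwels (2021). For a composition of locally Lipschitz definable maps, back-propagation with Clarke derivatives returns the true gradient outside a Lebesgue null set.

## B Proof of Theorem 4.3

### B.1 Two Derivative Bounds

Let $\mathcal H$ be the $L^2$ Sobolev space on $\mathcal D$ of some integer order greater than $d/2+1$. It is a Hilbert space, it embeds continuously in $C^1(\mathcal D)$, and $\|g^2\|_{\mathcal H}\le C\|g\|_{\mathcal H}^2$.

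The first lemma uses finite generation of an ideal of coefficients to obtain an inequality that is uniform over an analytic family. This idea goes back to Bautin; see Roytwarf & Yomdin (1997).

**Lemma B.1.** *In case (A), $\|g_\Theta\|_{\mathcal H}\le C\|g_\Theta\|_P$ for all $\Theta\in\mathcal T$.*

*Proof.* By the identity theorem, $\|\cdot\|_P$ is a norm on the real analytic functions on $\mathbb R^d$. If the claim fails, compactness gives $\Theta_i\to\Theta_0$ with $g_{\Theta_i}\neq0$ and $\|g_{\Theta_i}\|_{\mathcal H}/\|g_{\Theta_i}\|_P\to\infty$.

The function $(\Theta,x)\mapsto g_\Theta(x)$ extends holomorphically to a neighborhood of $\{\Theta_0\}\times\mathcal D$. By Cauchy's estimates, the Taylor series
$$g_\Theta=\sum_\gamma(\Theta-\Theta_0)^\gamma c_\gamma$$
converges absolutely in $\mathcal H$ for $\Theta$ near $\Theta_0$. Each coefficient $c_\gamma$ is analytic on $\mathbb R^d$.

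Let $\mathcal O$ be the Noetherian local ring of convergent power series at $\Theta_0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the germs $a_u(\Theta)=\langle g_\Theta,u\rangle_P$, for $u\in L^2(P)$.

Fix a continuous linear functional $\ell$ on $\mathcal H$ and an integer $k$. On the finite-dimensional space $V=\operatorname{span}\{c_\gamma:|\gamma|<k\}$, the form $\langle\cdot,\cdot\rangle_P$ is an inner product. So there is $u\in V$ with $\ell=\langle\cdot,u\rangle_P$ on $V$, and then $\ell(g_\Theta)-a_u(\Theta)\in\mathfrak m^k$. Krull's intersection theorem gives
$$\ell(g_\Theta)\in\bigcap_k(I+\mathfrak m^k)=I.$$
Thus $\ell(g_\Theta)$ is a finite combination of germs $a_u$ with analytic coefficients. By Cauchy–Schwarz, $|\ell(g_\Theta)|\le C_\ell\|g_\Theta\|_P$ in some neighborhood of $\Theta_0$.

It follows that the sequence $g_{\Theta_i}/\|g_{\Theta_i}\|_P$ is bounded under every $\ell$. By the uniform boundedness principle it is bounded in $\mathcal H$, a contradiction. ∎

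**Lemma B.2.** *For all $\Theta\in\mathcal T$, $j\in[d]$ and $t>0$,*
$$\mu\{|\partial_jg_\Theta|>t\}\le C(\|g_\Theta\|/t)^{2/3}.$$

*Proof.* Write $g=g_\Theta$, and assume $\|g\|>0$, since otherwise the claim is trivial. By (O5), on each segment of $\mathcal B$ in direction $j$, the function $g$ has at most $\kappa$ monotone pieces. Here $\kappa$ depends on neither $\Theta$ nor the segment.

On one piece, $\{|g|\le s\}$ is an interval over which $\int|\partial_jg|\le2s$. The part of this interval where $|\partial_jg|>t$ has length at most $2s/t$. By Fubini's theorem and Chebyshev's inequality,
$$\mu\{|\partial_jg|>t\}\le\kappa s/t+\|g\|^2/s^2.$$
Take $s=(t\|g\|^2)^{1/3}$. ∎

Lemma B.1 in case (A), and the density bound in case (B), give
$$\|g_\Theta\|\le C\|g_\Theta\|_P.\tag{5}$$

We can now justify (1). Let $s(\Theta)=\max_{\mathcal B}|g_\Theta|$. By (O6), $\operatorname{dist}(\Theta,\mathcal T^*)^\alpha\le Cs(\Theta)$. The functions $g_\Theta$ are uniformly bounded and Lipschitz, so $|g_\Theta|\ge s(\Theta)/2$ on a set of $\mu$-measure at least $c\,s(\Theta)^d$. Hence $s(\Theta)^{d+2}\le C\|g_\Theta\|^2$, and (5) yields (1).

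### B.2 Proof of Lemma 4.6

By (5), it suffices to bound $\|g_\Theta\|_P$. Put $W_\Theta=g_\Theta(x)^2-2\epsilon g_\Theta(x)$. Its sample mean is $\Delta_N(\Theta)=R_N(\Theta)-R_N(\Theta^\diamond)$, which is non-positive on $\mathcal E_N$.

*Case (A).* Let $k_x\in\mathcal H$ represent evaluation at $x$. These elements are uniformly bounded in norm. Define
$$\zeta_1=\frac1N\sum_i\epsilon^{(i)}k_{x^{(i)}},\qquad \zeta_2=\frac1N\sum_ik_{x^{(i)}}-\mathbb Ek_x.$$
Both are averages of i.i.d. centered vectors, so their squared norms have expectation $O(1/N)$. For $\Theta\in\mathcal E_N$ and $g=g_\Theta$, Lemma B.1 gives
$$\|g\|_P^2=\Delta_N(\Theta)+2\langle g,\zeta_1\rangle_{\mathcal H}-\langle g^2,\zeta_2\rangle_{\mathcal H}\le C\|g\|_P\|\zeta_1\|_{\mathcal H}+C\|g\|_P^2\|\zeta_2\|_{\mathcal H}.$$
With probability tending to one, $C\|\zeta_2\|_{\mathcal H}\le1/2$. On that event, $\|g\|_P\le2C\|\zeta_1\|_{\mathcal H}=O_P(N^{-1/2})$.

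*Case (B).* Integrating over $\epsilon$, and using that $g_\Theta$ is uniformly bounded,
$$\mathbb E\,e^{-W_\Theta/(4\sigma^2)}=\mathbb E\,e^{-g_\Theta(x)^2/(8\sigma^2)}\le e^{-c\|g_\Theta\|_P^2}.$$
Take a $1/N$-net of $\mathcal T$ with $O(N^p)$ points. By Markov's inequality and a union bound, with probability $1-O(1/N)$ every net point satisfies
$$c\|g_\Theta\|_P^2\le\frac{\Delta_N(\Theta)}{4\sigma^2}+\frac{(p+1)\log N}{N}.$$
Both $\|g_\Theta\|_P^2$ and $\Delta_N(\Theta)$ are Lipschitz in $\Theta$, with constant $C(1+N^{-1}\sum_i|\epsilon^{(i)}|)=O_P(1)$. So the inequality extends to all of $\mathcal T$ with an additional term $O_P(1/N)$. Restricting to $\mathcal E_N$ proves the claim. ∎

### B.3 Proof of Theorem 4.7

The probes have a density and are independent of $\hat\Theta$. Hence $D_j^{(i)}=\partial_jf_{\hat\Theta}(z^{(i)})$ almost surely. Let $E$ be the event that $|\partial_jg_{\hat\Theta}(z^{(i)})|\le\tau$ for all $i$ and $j$.

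In case (A), Lemma B.1 gives $\max_{\mathcal D}|\partial_jg_{\hat\Theta}|=O_P(\eta_N)=o_P(\tau)$. In case (B), Lemma B.2 and the density bounds give
$$\Pr(E^c\mid\hat\Theta)\le Cdn\,(\|g_{\hat\Theta}\|_P/\tau)^{2/3}=o_P(1).$$
So $\Pr(E)\to1$ in both cases.

On $E$, no feature outside $S^\diamond$ is selected. A feature $j\in S^\diamond$ is selected unless $|\partial_jf^\diamond(z^{(i)})|\le2\tau$ for every $i$. The latter event has probability $\rho_j(2\tau)^n$, where $\rho_j(t)=P\{|\partial_jf^\diamond|\le t\}$. Also, $\rho_j(2\tau)\to\rho_j(0)$.

In case (A), $\partial_jf^\diamond$ is a non-zero analytic function, so $\rho_j(0)=0$. In case (B), $f^\diamond$ is Lipschitz and depends on $x^j$, so $\rho_j(0)<1$; moreover, $n\to\infty$. In either case, $\rho_j(2\tau)^n\to0$. ∎

### B.4 Proof of Lemma 4.8

Let $Z$ be non-empty, compact and definable. Its regular points form a relatively open set, which is definable by (O1). So $\operatorname{Sing}(Z)$ is compact and definable. We show that the regular points are dense in $Z$. Then (O3) gives $\dim\operatorname{Sing}(Z)<\dim Z$, and the lemma follows by induction.

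Let $U\subseteq Z$ be non-empty, relatively open and definable. Decompose it into cells, and take a cell of the largest dimension $k$. Remove from it the closures of the other cells. What remains is open in $Z$, and it is non-empty by (O3). After shrinking $U$, we may therefore identify it with an open subset of $\mathbb R^k$ through a definable $C^1$ chart.

By (O2), $f$ is $C^1$ on $U\times(-1,1)^d$ off a relatively closed definable set of dimension less than $k+d$. By (O4), we can shrink $U$ so that all fibers of this set have dimension less than $d$. Then every $\Omega(\Theta)$ is dense.

Finally, the finitely many level sets of $r$ are definable and cover $U$. One of them has interior, and its interior points are regular. ∎

### B.5 Proof of Lemma 4.9

We first prove a constant rank theorem that tolerates kinks.

**Lemma B.3.** *Let $\Theta_0$ be a regular point of $Z\in\mathcal Z$, with local dimension $k$ and rank $r$. There are open balls $B\subseteq\mathbb R^r$ and $B'\subseteq\mathbb R^{k-r}$ centered at $0$, and a Lipschitz $C^1$ chart $\chi$ from $B\times B'$ onto an open neighborhood of $\Theta_0=\chi(0,0)$ in $Z$, such that:*

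1. *the restriction of $f_{\chi(u,v)}$ to $\mathcal B$ is a function $\psi_u$ that does not depend on $v$;*
2. *$\|\psi_u-\psi_0\|\ge c|u|$ for all $u\in B$.*

*Proof.* Choose $\xi_1,\dots,\xi_r\in\Omega(\Theta_0)$ such that the gradients $\nabla_Zf(\Theta_0;\xi_i)$ are linearly independent. The functions
$$u_i(\Theta)=f(\Theta;\xi_i)-f(\Theta_0;\xi_i)$$
are $C^1$ on $Z$ near $\Theta_0$, with independent differentials. Complete them to coordinates $(u,v)$ centered at $\Theta_0$, and let $\chi$ be the inverse map. Take $B$ and $B'$ so small that $\chi$ is Lipschitz and, throughout its image, the rank is $r$ and $\Omega(\Theta)$ is dense and contains every $\xi_i$. Write $F(u,v;x)=f(\chi(u,v);x)$.

*Part 1.* At each point of the chart, the differentials of $F(\cdot\,;x)$ for $x\in\Omega(\chi(u,v))$ span an $r$-dimensional space. This space contains $du_1,\dots,du_r$, so it is their span. Therefore
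$$\partial_vF(u,v;x)=0\quad\text{whenever }x\in\Omega(\chi(u,v)).$$
Fix $(u,v)$. The set
$$\{(t,x)\in[0,1]\times(-1,1)^d:\ x\notin\Omega(\chi(u,tv))\}$$
is relatively closed. For each $t$, its section is definable and has no interior, so it is null. By Fubini's theorem, for almost every $x$ the Lipschitz function $t\mapsto F(u,tv;x)$ has derivative zero at almost every $t$. So $F(u,v;x)=F(u,0;x)$ for almost every $x$, and by continuity for all $x\in\mathcal B$.

*Part 2.* We may assume $r\ge1$. By construction, $\psi_u(\xi_i)=\psi_0(\xi_i)+u_i$. Thus $\nabla_u\psi_u(\xi_i)$ is the $i$-th unit vector $\mathbf e_i$. The map $(u,x)\mapsto\psi_u(x)$ is $C^1$ near $(0,\xi_i)$. Shrink $B$, and choose balls $V_i\subseteq\mathcal B$ around the $\xi_i$, so that
$$|\nabla_u\psi_u(x)-\mathbf e_i|\le\frac1{2\sqrt r}\quad\text{on }B\times V_i.$$
Given $u\in B$, pick $i$ with $|u_i|\ge|u|/\sqrt r$. Integrating along the segment from $0$ to $u$ gives
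$$|\psi_u(x)-\psi_0(x)|\ge\frac{|u|}{2\sqrt r}\quad\text{for all }x\in V_i.$$
So part 2 holds with $c=\min_i\mu(V_i)^{1/2}/(2\sqrt r)$. ∎

Now let $Z$ be as in Lemma 4.9. The compact set $Z\cap\mathcal T^*$ consists of regular points. Cover it by finitely many charts from Lemma B.3, each centered at one of its points. In each chart $\psi_0=f^\diamond$ on $\mathcal B$, so $\chi(0,v)\in Z\cap\mathcal T^*$ for every $v$. For $\Theta=\chi(u,v)$ we obtain
$$\operatorname{dist}(\Theta,Z\cap\mathcal T^*)\le|\chi(u,v)-\chi(0,v)|\le C|u|\le C'\|g_\Theta\|.\tag{6}$$
The part of $Z$ outside these charts is compact and misses $\mathcal T^*$. There $\|g_\Theta\|$ is bounded away from zero, and the distance is at most the diameter of $\mathcal T$. Enlarging the constant completes the proof. ∎

### B.6 Proof of Theorem 4.3

By Lemma 4.6, $\|g_{\hat\Theta}\|_P+\|g_{\hat\Theta}\|=O_P(\varepsilon_N)$. The chosen $n$ and $\tau$ satisfy the conditions of Theorem 4.7 with $\eta_N=\varepsilon_N$. So, with probability tending to one, $\hat S=S^\diamond$ and $\|g_{\hat\Theta}\|\le\tau<\tau_0$. We work on this event.

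*Part (i).* A zero column gives $D_j^{(i)}=0$, so the retained columns are non-zero. We have $\check\Theta=\phi(\hat\Theta)$. The map $\phi$ is $1$-Lipschitz and sends $\mathcal T^*$ into $\mathcal T^*_\phi$. By (1),
$$\operatorname{dist}(\check\Theta,\mathcal T^*_\phi)\le\operatorname{dist}(\hat\Theta,\mathcal T^*)\le C\|g_{\hat\Theta}\|_P^{2/\nu}=O_P(\varepsilon_N^{2/\nu}).$$

*Part (ii).* Apply Theorem 4.10, and use (4) for the excess risk.

*Part (iii).* Since $\hat Z$ meets $\mathcal T^*$, we have $\Theta^+\in\hat Z\cap\mathcal E_N$. Also, $\hat Z\cap\mathcal T^*\subseteq\mathcal T_\phi^*$. As $\mathcal Z$ is finite, it suffices to show, for each fixed $Z$ as in Lemma 4.9, that
$$\sup_{\Theta\in Z\cap\mathcal E_N}\operatorname{dist}(\Theta,Z\cap\mathcal T^*)=O_P(N^{-1/2}).\tag{7}$$
In case (A), this follows from Lemmas 4.6 and 4.9.

In case (B), Lemma 4.6 shows that, with probability tending to one, $Z\cap\mathcal E_N$ is covered by the finitely many charts used in (6). Fix one of them. The samples lie in $\mathcal B$, so $W_{\chi(u,v)}$ depends only on $u$. Denote it by $W_u$, and its sample mean by $\Delta_N(u)$. Then $W_0=0$, and $\mathbb EW_u\ge c|u|^2$ by Lemma B.3 and (5). Moreover,
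$$|W_u-W_{u'}|\le C(1+|\epsilon|)\,|u-u'|.$$
For a finite-dimensional family with a square-integrable Lipschitz constant, the bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$\mathbb E\sup_{u\in B,\,|u|\le t}|\Delta_N(u)-\mathbb EW_u|\le Ct/\sqrt N\qquad(t>0).$$
Suppose $\Delta_N(u)\le0$ for some $u$ with $2^l<\sqrt N|u|\le2^{l+1}$. Then the supremum for $t=2^{l+1}/\sqrt N$ is at least $c4^l/N$. By Markov's inequality, this has probability at most $C2^{-l}$.

Sum over $l\ge l_0$. With probability at least $1-C2^{-l_0}$, every point of $\mathcal E_N$ in the chart has $|u|\le2^{l_0}/\sqrt N$. Together with (6), this proves (7). ∎

## C Additional Proofs

### C.1 Proof of Corollary 4.4

In Stage 2, party $m$ receives $\nabla_{e_m}h_s=\hat w_m$. It therefore knows $\hat F_m=\hat w_m^\top h_m(\hat\theta_m;\cdot)$ and $\hat a_m=\int\hat F_m\,d\mu$. Define $F_m^\diamond$ and $a_m^\diamond$ in the same way from $\Theta^\diamond$, and let $\eta=\|g_{\hat\Theta}\|$.

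Since $\mu$ is a product measure, centered functions of different blocks are orthogonal. Hence
$$\|(\hat F_m-\hat a_m)-(F_m^\diamond-a_m^\diamond)\|\le\eta,\qquad\Big|\hat b-b^\diamond+\sum_m(\hat a_m-a_m^\diamond)\Big|\le\eta.$$

Party $m$ runs Stage 3 with its own selected features, the target $\hat F_m-\hat a_m$, and the one-party family
$$c_m+w_m^\top h_m(\theta_m;x_m),\qquad|c_m|\le A'.$$
Here $A'$ bounds $|w_m^\top h_m|$ on $\mathcal T\times\mathcal B$. This family contains $F_m^\diamond-a_m^\diamond$, whose significant features are the party's share of $S^\diamond$. The proof of Theorem 4.10 is unchanged when the parameter cube is replaced by a box.

So, with probability tending to one, the output $(\bar c_m,\bar w_m,\bar\theta_m)$ is within $C\eta$ of a parameter $(\tilde c_m,\tilde w_m,\tilde\theta_m)$ that realizes $F_m^\diamond-a_m^\diamond$ and has zero columns outside $S^\diamond$.

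The party sends $\bar w_m$ and $\bar c_m+\hat a_m$, and the server sets $\bar b=\hat b+\sum_m(\bar c_m+\hat a_m)$. Put $\tilde b=b^\diamond+\sum_m(\tilde c_m+a_m^\diamond)$. Then $(\tilde b,(\tilde w_m,\tilde\theta_m)_m)$ realizes $f^\diamond$, and $|\bar b-\tilde b|\le(1+CM)\eta$. Lemma 4.6 gives $\eta=O_P(\varepsilon_N)$. ∎

### C.2 Proof of Proposition 4.5

This is a version of Le Cam's argument that superefficiency is confined to null sets. Write $\int f^\diamond d\mu=m_0+b$, where $m_0$ is fixed, and put $T_N=\int f_{\Theta_N}d\mu-m_0$. By (4), $|T_N-b|\le C\operatorname{dist}(\Theta_N,\mathcal T^*)$.

Let $h=\sigma/\sqrt N$ and $\alpha_N(b)=\Pr_b(|T_N-b|\ge h/2)$. The set in the proposition is contained in the measurable set $E=\{b\in[-A,A]:\alpha_N(b)\to0\}$.

The laws of the data under $b$ and $b+h$ have Kullback–Leibler divergence $Nh^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The events $|T_N-b|<h/2$ and $|T_N-b-h|<h/2$ are disjoint, so
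$$\alpha_N(b)+\alpha_N(b+h)\ge\tfrac12.$$
Integrating over $E\cap(E-h)$ gives
$$\tfrac12\operatorname{Leb}\big(E\cap(E-h)\big)\le2\int_E\alpha_N(b)\,db.$$
As $N\to\infty$, the left side tends to $\frac12\operatorname{Leb}(E)$, by continuity of translation in $L^1$. The right side tends to zero by dominated convergence. Hence $E$ is null. ∎
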